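# LIMIT LAWS FOR THE LIKELIHOOD RATIO OF REDUCED ORDER STATISTICS IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

*Abstract.* Given a triangular array of row independent rv's with continuous df's, we compare the order statistics of the $n$th row with those of an i.i.d. sample from the average df. We find all limit laws of the likelihood ratio, with no further assumption on the array. Apart from 0, they are exactly the products of two independent factors of mean one. One factor is the exponential of a possibly killed infinitely divisible rv without positive jumps. The other is an infinite permanent built on a Poisson process. If the df's of the row are uniformly within chi-square distance $o(n)$ of their average, the second factor is absent, and convergence is equivalent to pointwise convergence of an explicit transform of the covariance of the reduced empirical process. If such an array is also contiguous to the i.i.d. one, this covariance determines the joint law of the reduced order statistics up to $o(1)$ in total variation.

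## 1. Notation and results

For each $n$ let $\alpha_{n1},\dots,\alpha_{nn}$ be independent, with continuous df's whose average is $\bar F_n$. Following Shorack (1973), put $\beta_{ni}=\bar F_n(\alpha_{ni})$. These rv's have densities $g_{ni}\ge0$ on $[0,1]$ with $\sum_i g_{ni}=n$. Shorack showed that their empirical process is always relatively compact, and that its covariance function $K_n$ governs its weak convergence. That result applies to sufficiently smooth functions of the order statistics. To treat all functions of them, one has to study their joint density.

Let $P_n$ be the law of the ordered $\beta_{ni}$'s, and $Q_n$ that of the ordered values of independent Uniform $(0,1)$ rv's $U_1,\dots,U_n$. Evaluated at the uniform sample, $dP_n/dQ_n$ is the normalized permanent

$$L_n=\frac1{n!}\sum_{\pi}\prod_{a=1}^n g_{n\pi(a)}(U_a),\tag{1.1}$$

where $\pi$ runs over all permutations. A limit law of $L_n$ is the same thing as a limit of the experiments $(Q_n,P_n)$ in Le Cam's sense.

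We often drop the subscript $n$. Let $\nu$ be $n$ times Lebesgue measure on $[0,1]$, and put

$$f_i=g_i/n,\qquad v_i=f_i-1/n,\qquad k_n(x,y)=\sum_i v_i(x)v_i(y),\qquad B_{ij}=\int v_iv_j\,d\nu .$$

Then

$$K_n(x,y)=x\wedge y-xy-n\int_0^x\!\!\int_0^y k_n ,\tag{1.2}$$

so $K_n$ determines $k_n$. The matrix $(B_{ij}+1/n)$ is doubly stochastic, and hence $0\le B\le I$. The operator with kernel $k_n$ on $L^2(\nu)$ has the same nonzero eigenvalues as $B$. We write $k_n^{(l)}$ for the kernel of its $l$th power, and $\|\cdot\|$ for the operator norm. Two further quantities determined by $K_n$ are

$$h_n^2=\iint k_n^2\,d\nu\,d\nu=\sum_{i,j}B_{ij}^2,\qquad
\gamma_n=\sup_{|\phi|\le1}\frac{\operatorname{Var}\sum_a\phi(U_a)}{1+\operatorname{Var}\sum_a\phi(\beta_a)} .$$

We shall refer to the condition

$$\sup_n\,(h_n+\gamma_n)<\infty .\tag{1.3}$$

We now describe the two factors of the limit. Let $\Gamma$ be a finite measure on $[0,1]$. Let $\Pi'$ be a Poisson process on $(0,1]$ with intensity $u^{-2}\Gamma(du)$, let $Y$ be the compensated sum of its points, and let $\xi$ be an independent $N(0,1)$ rv. Define

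$$R_\Gamma=\exp(\sigma\xi-\sigma^2/2-Y)\prod_{u\in\Pi'}(1-u)e^u,\qquad \sigma^2=\Gamma\{0\}.$$

For $s>0$,

$$\log ER_\Gamma^s=\int\omega_s\,d\Gamma,\qquad \omega_s(u)=\frac{(1-u)^s-1+su}{u^2},\qquad \omega_s(0)=\frac{s(s-1)}2 .\tag{1.4}$$

In particular $ER_\Gamma=1$. Also $P(R_\Gamma>0)=e^{-\Gamma\{1\}}$.

Next let $S=\{u\in[0,1]^{\mathbb N}:\sum u_i\le1\}$, with the product topology. Call a measure $\mu$ on $S\setminus\{0\}$ *admissible* if

$$\int u_i\,d\mu\le1\ \text{ for all } i,\qquad \sum_{i,j}b_{ij}^2<\infty,\quad\text{where } b_{ij}=\int u_iu_j\,d\mu .$$

Let $\Pi$ be a Poisson process with intensity $\mu$. Independently give each point $u$ the label $i$ with probability $u_i$, and no label with the remaining probability. Let $N_i$ be the number of points labelled $i$, plus an independent Poisson rv with mean $1-\int u_i\,d\mu$. Put

$$M_m=e^m\,P(N_1=\dots=N_m=1\mid\Pi),\qquad M_\mu=\lim_{m\to\infty}M_m .\tag{1.5}$$

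Lemma 4 shows that the limit exists in $L^2$. The $N_i$ are independent Poisson $(1)$ rv's, so $EM_\mu=1$. Since $M_m$ sums over the ways of matching labels to points, we call $M_\mu$ an *infinite permanent*.

**THEOREM 1.** *Consider any triangular array of row independent rv's with continuous df's.*

(i) *If $h_n+\gamma_n\to\infty$, then $L_n\to_p0$; that is, $P_n$ and $Q_n$ separate entirely. If (1.3) holds, then $\sup_nEL_n^2<\infty$. Hence $P_n$ is contiguous to $Q_n$ if and only if (1.3) holds.*

(ii) *Under (1.3), every subsequence has a further subsequence along which*

$$L_n\to_d R_\Gamma M_\mu ,$$

*where $\Gamma$ is finite, $\mu$ is admissible, and the two factors are independent.*

(iii) *Conversely, every such product, and also the constant 0, is the limit of $L_n$ for some array.*

Call the array *infinitesimal* if $\max_iB_{ii}\to0$. This says that $\max_i\int_0^1(g_{ni}-1)^2dx=o(n)$. For $0<s<1$ put

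$$\Psi_n(s)=\frac12\iint\big[(1-k_n)^s-1+sk_n\big]\,d\nu\,d\nu-\sum_{l\ge3}\frac{(1-s)-(1-s)^l}{2l}\operatorname{tr}B^l .\tag{1.6}$$

This takes values in $[-\infty,0]$ and is determined by $K_n$.

**THEOREM 2.** *Suppose the array is infinitesimal.*

(i) *For each $0<s<1$ we have $EL_n^s-\exp\Psi_n(s)\to0$. Consequently $L_n$ converges in law if and only if $\Psi_n$ converges pointwise, the value $-\infty$ being allowed. The limit is 0 or some $R_\Gamma$, and every $R_\Gamma$ arises from an infinitesimal array.*

(ii) *Condition (1.3) holds if and only if $\sup h_n<\infty$ and $\limsup\|B\|<1$. In that case $L_n-R_n\to_p0$, where*

$$R_n=\exp\Big(-\sum_{l\ge3}\frac{l-1}{2l}\operatorname{tr}B^l\Big)\prod_{a<b}\Big\{\big[1-k_n(U_a,U_b)\big]\exp\Big(-\sum_{l\ge2}k_n^{(l)}(U_a,U_b)\Big)\Big\}.\tag{1.7}$$

**COROLLARY 1.** *For an infinitesimal array, $P_n$ and $Q_n$ are mutually contiguous if and only if (1.3) holds and*

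$$\lim_{\delta\downarrow0}\limsup_n\,(\nu\times\nu)\{k_n>1-\delta\}=0 .\tag{1.8}$$

**REMARK 1.** The permanent formula (1.1) goes back to Vaughan and Venables (1972). The closest earlier work is that of Han and Niles-Weed (2024), who prove $EL_n^2\le\det(I-B)^{-1}$. This gives contiguity when $\operatorname{tr}B$ is bounded and $\|B\|$ stays away from 1. Liang and Han (2025) and Han and Niles-Weed (2026) refine the resulting divergence bounds. We borrow the orthogonal expansion and the complex normal representation from the 2024 paper. Our object is the law of $L_n$, which its second moment does not determine (Example 1).

Factors of normal type are known for other permanents. See McCullagh (2014) for matrices close to the constant one, Harchaoui, Liu and Pal (2024) for a fixed kernel, and Janson (1994) for lognormal limits. A separation of influential indices from the rest, like ours, is used for quadratic forms by Bhattacharya et al. (2024). When the observations keep their labels the likelihood ratio is a product, and its theory is classical; see Oosterhoff and van Zwet (1979) and Le Cam (1986). We do not claim that the limit law in Theorem 1 determines the pair $(\Gamma,\mu)$.

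## 2. Proofs

**LEMMA 1.** (a) *If $h_n+\gamma_n\to\infty$, then $L_n\to_p0$.*

(b) *$\gamma_n\le(1-\|B\|)^{-1}$.*

(c) *If $H\ge1$ and $\gamma_n\le H$, then a principal submatrix of $B$ whose diagonal entries are at most $1/(8H)$ has norm at most $1-1/(2H)$.*

**PROOF.** (a) By passing to subsequences we may treat $h_n\to\infty$ and $\gamma_n\to\infty$ separately.

Under $Q_n$ the statistic $\sum_{a\ne b}k_n(x_a,x_b)$ has mean 0 and variance at most $2h_n^2$. Under $P_n$ write $v(\beta_a)=B_a+\zeta_a$, where $B_a$ is the $a$th column of $B$. The $\zeta_a$ are centered, and their covariance matrices sum to $B-B^2\le I/4$. Since $\sum B_a=0$, the statistic equals

$$-h_n^2-2\sum_aB_a\cdot\zeta_a+\sum_{a\ne b}\zeta_a\cdot\zeta_b .$$

It has mean $-h_n^2$ and variance at most $3h_n^2$. So Chebyshev's inequality separates the two laws if $h_n\to\infty$.

If $\gamma_n\to\infty$, there are $|\phi_n|\le1$ such that $\sum\phi_n(x_a)$ has variance $\sigma_n^2\to\infty$ under $Q_n$ and variance $o(\sigma_n^2)$ under $P_n$. Its two means agree. After centering and division by $\sigma_n$, it tends to $N(0,1)$ under $Q_n$ and to 0 under $P_n$. Again the laws separate, and this is equivalent to $L_n\to_p0$.

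(b) If $\int\phi\,d\nu=0$, the two variances in the definition of $\gamma_n$ are $\int\phi^2d\nu$ and $\int\phi^2d\nu-\sum_i(\int\phi v_i\,d\nu)^2$. The second is at least $1-\|B\|$ times the first.

(c) Put $\eta=1/(8H)$. We may assume that the top eigenvalue $\lambda$ of the submatrix is at least $1/2$. Extend a unit eigenvector $u$ by zeros. On its support, $\lambda|u_i|=|(Bu)_i|\le(B_{ii}\lambda)^{1/2}$, so $|u_i|\le(2\eta)^{1/2}$. Take $\phi=(2\eta)^{-1/2}\sum u_if_i$ in the definition of $\gamma_n$. This gives

$$\lambda\le H(2\eta+\lambda-|Bu|^2)\le H[2\eta+\lambda(1-\lambda)].$$

Hence $1-\lambda\ge1/H-4\eta=1/(2H)$. □

For a real positive semidefinite matrix $C$, let $W=C^{1/2}(\xi+\mathrm i\xi')/\sqrt2$, where $\xi,\xi'$ are independent standard normal vectors. We say that $W$ has covariance $C$. Put

$$\Lambda(w)=\prod_i(1+w_i)e^{-w_i},$$

and let $\Lambda_r$ be its homogeneous part of degree $r$. By rotation invariance the $\Lambda_r(W)$ are orthogonal. Write $\Lambda^m(w)=\Lambda(w_1,\dots,w_m)$.

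Formally $\log\Lambda=\sum_{j\ge2}(-1)^{j-1}p_j/j$ with $p_j=\sum_iw_i^j$. So $\Lambda_r$ is a fixed polynomial in $p_2,\dots,p_r$. For any set $J$ of indices and $j\ge2$, Wick's formula gives

$$E\Big|\sum_{i\in J}W_i^j\Big|^2=j!\sum_{i,i'\in J}C_{ii'}^j\le j!\,\big(\max_{i\in J}C_{ii}\big)^{j-2}\sum_{i,i'\in J}C_{ii'}^2 .\tag{2.1}$$

On polynomials of bounded degree in normal rv's, all $L^p$ norms with $p<\infty$ are equivalent, with constants independent of the dimension (Janson (1997), Chapter 5). Together with Hölder's inequality this yields the following principle.

(2.2) *Fix $r$ and a bound on $\sum C_{ij}^2$. If subsums that tend to 0 in $L^2$ are deleted from $p_2,\dots,p_r$, the resulting change in $\Lambda_r(W)$ tends to 0 in $L^2$.*

Let $C^{>d}$ be the principal submatrix on the indices $i>d$. For $0<\epsilon<1$, say that $C$ has *type* $(H,d,\epsilon)$ if $\sum C_{ij}^2\le H^2$ and $\|C^{>d}\|\le1-\epsilon$. Put $\tau=(1+\epsilon/2)^{1/4}$, so that $\tau^4(1-\epsilon)\le1-\epsilon/2$. In the next two lemmas, $c$ denotes constants depending only on the type.

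**LEMMA 2.** *If $C$ has type $(H,d,\epsilon)$, then $\sum_r\tau^{2r}E|\Lambda_r(W)|^2=E|\Lambda(\tau W)|^2\le c$.*

**PROOF.** Since $|(1+w)e^{-w}|\le e^{2|w|}$, the product of the first $d$ factors has bounded moments of every order. Apply Hölder's inequality with exponent $p=\tau^2$ on the remaining factors. It then suffices to bound $E|\Lambda(W)|^{2p}$ when $p\|C\|\le1-\epsilon/2$ and $\sum C_{ij}^2\le2H^2$.

For complex $w$,

$$\log|(1+w)e^{-w}|^2=|w|^2-\vartheta(|1+w|-1),\qquad \vartheta(x)=x^2+2x-2\log(1+x).\tag{2.3}$$

The function $\vartheta$ is convex, and $\vartheta(0)=\vartheta'(0)=0$. Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. For $0<\delta\le1/8$ define $\rho_0$ by

$$\rho_0''(x)=\chi(x/\delta)\vartheta''(x),\qquad\rho_0(0)=\rho_0'(0)=0,$$

and put $\rho(x)=\chi(4x)\rho_0(x)$. Then $0\le\rho\le\vartheta$, with $\rho=\vartheta$ near 0 and $\rho=0$ off $[-1/2,1/2]$. Moreover $|\rho'|\le c_0\delta$ and $\rho''\ge-c_0\delta$ for an absolute constant $c_0$.

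Let $\psi(w)=|w|^2-\rho(|1+w|-1)$. This smooth function majorizes (2.3), equals it near 0, and equals $|w|^2$ off a compact set. Its Hessian has eigenvalues $2-\rho''$ and $2-\rho'/|1+w|$, both at most $2+2c_0\delta$. Hence we can fix $\delta=\delta(\epsilon)$ so that $\Phi=p\sum\psi(W_i)$, as a function of $(\xi,\xi')$, has Hessian at most $(1-\epsilon/4)I$.

We use the Bakry–Émery inequality (Bakry, Gentil and Ledoux (2014), Section 5.7). It says that, with respect to a probability density $e^{-V}$ with $\nabla^2V\ge\kappa I$, relative entropy is at most $1/(2\kappa)$ times relative Fisher information. Apply it to the standard normal law, taken relative to its own normalized tilt by $e^\Phi$. The result is

$$\log Ee^\Phi\le E\Phi+(2/\epsilon)E|\nabla\Phi|^2 .$$

Now $|\psi(w)-\operatorname{Re}(-w^2+\frac23w^3)|\le c|w|^4$ for all $w$, so $E\Phi\le c\sum C_{ii}^2$. Also

$$|\nabla\Phi|^2=\tfrac12p^2\sum_{i,j}C_{ij}\,\nabla\psi(W_i)\cdot\nabla\psi(W_j).$$

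The second and third derivatives of $\psi$ are bounded, and $\nabla\psi(0)=0$. Thus $|E\nabla\psi(W_i)|\le cC_{ii}$. By the Gaussian interpolation formula, the covariances between components of $\nabla\psi(W_i)$ and $\nabla\psi(W_j)$ are at most $c|C_{ij}|$ in absolute value. Therefore $E|\nabla\Phi|^2\le c\sum C_{ij}^2$. □

Define a linear map $\mathcal I$ on real polynomials by $\mathcal I1=1$ and

$$\mathcal I(w_{i_1}\cdots w_{i_r})=\sum_{a_1,\dots,a_r\text{ distinct}}v_{i_1}(U_{a_1})\cdots v_{i_r}(U_{a_r}).$$

Homogeneous polynomials of different degrees have orthogonal images. Let $W$ have covariance $B$, and write $(n)_r=n(n-1)\cdots(n-r+1)$. For $p$ homogeneous of degree $r$, Wick's formula gives

$$E(\mathcal Ip)^2=(n)_r\,n^{-r}E|p(W)|^2 .\tag{2.4}$$

Since $\sum W_i=0$, we have $\Lambda(W)=\prod(1+W_i)$. So in $\mathcal I\Lambda_r$ we may replace $\Lambda_r$ by the $r$th elementary symmetric polynomial. Substituting $g_i=1+nv_i$ in (1.1) now gives

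$$L_n=\sum_{r=0}^nL_{nr},\qquad L_{nr}=\frac{n^r}{(n)_r}\,\mathcal I\Lambda_r .\tag{2.5}$$

**LEMMA 3.** *If $B$ has type $(H,d,\epsilon)$, then $\sum_r\tau^rEL_{nr}^2\le c$.*

**PROOF.** Since $L_n\le n^n$, we may assume $n>d$. Let $\zeta$ be independent of $W$, with density $t^ne^{-t}/n!$ on $t>0$. Then $E\zeta^{-r}=1/(n)_r$ for $r\le n$. By (2.4), the sum in question equals

$$E\prod_i\big|1+(\tau n/\zeta)^{1/2}W_i\big|^2 .$$

The event $\zeta\ge n/\tau$ contributes at most $c$, by Lemma 2. The rest is $(n!)^{-1}\int_0^{n/\tau}e^{-t}E\prod_ix_i\,dt$, where $x_i=|t^{1/2}+(\tau n)^{1/2}W_i|^2$.

For $i\le d$ use $x_i\le(n/\tau)e^{2\tau|W_i|}$. For $i>d$ use $x_i\le(n/\tau)\exp(\tau x_i/n-1)$. As $\sum W_i=0$, these give

$$\prod_ix_i\le(n/\tau)^ne^{d-n}\exp\Big(\tau t+4\tau\sum_{i\le d}|W_i|+\tau^2\sum_{i>d}|W_i|^2\Big).$$

We have

$$E\exp\Big(\tau^4\sum_{i>d}|W_i|^2\Big)=\det(I-\tau^4B^{>d})^{-1}\le e^{c\operatorname{tr}B},\qquad \operatorname{tr}B\le Hn^{1/2}.$$

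By Hölder's inequality and $n!\ge(n/e)^n$, the rest is therefore at most

$$c\,n\exp\{cn^{1/2}-n(\log\tau-1+1/\tau)\}.$$

This is bounded because $\log\tau>1-1/\tau$. □

**LEMMA 4.** *For admissible $\mu$, the sequence $M_m$ converges in $L^2$.*

**PROOF.** For $t$ with finitely many nonzero coordinates put

$$D(t)=e^{-\int t\cdot u\,d\mu}\prod_{u\in\Pi}(1+t\cdot u)=E\Big[\prod_i(1+t_i)^{N_i}e^{-t_i}\,\Big|\,\Pi\Big].$$

This is entire in any finite set of coordinates. At $t=-1$ we have $(1+\partial_t)[(1+t)^Ne^{-t}]=e\,1\{N=1\}$. Hence

$$M_m=\prod_{i\le m}(1+\partial_i)\,D(t)\Big|_{t=(-1,\dots,-1,0,\dots)}=\sum_r\Lambda^m_r(\partial)D(0),\tag{2.6}$$

where $t$ has $m$ entries $-1$ and the last equality is Taylor's theorem.

Let $W$ have covariance $(b_{ij})$, restricted to enough coordinates. Then

$$ED(t)D(t')=\exp\sum b_{ij}t_it_j'=E\exp(t\cdot W+t'\cdot\overline W).$$

Apply the operations in (2.6) to both arguments. Exponential moments justify differentiation under the expectations, and we obtain

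$$E(M_m-M_{m'})^2=\sum_rE|\Lambda^m_r(W)-\Lambda^{m'}_r(W)|^2 .$$

Each term tends to 0 as $m,m'\to\infty$, by (2.1) and (2.2). Since $\sum b_{ij}^2<\infty$, all leading submatrices of $(b_{ij})$ have a common type. Lemma 2 then bounds the $r$th term by $c\tau^{-2r}$, and dominated convergence applies. □

The next lemma is the main step. Given integers $m_n$, put

$$B'=B^{>m_n},\qquad k'(x,y)=\sum_{i>m_n}v_i(x)v_i(y),\qquad\Theta_n(du)=\tfrac12u^2\,(\nu\times\nu)\{k'\in du\}.$$

Note that $-2/n\le k'\le1$, so any weak limit of $\Theta_n$ is a measure on $[0,1]$.

**LEMMA 5.** *Suppose that along some sequence of $n$:*

(A) *$B$ has a fixed type $(H,d,\epsilon)$;*

(B) *for an admissible $\mu$, $\int\phi(v)\,d\nu\to\int\phi\,d\mu$ for every monomial $\phi$ of degree at least 2;*

(C) *$m_n\ge d$ is constant or tends to infinity, $\max_{i>m_n}B_{ii}\to0$, and $\sum_{i,j\le m_n}(B_{ij}-b_{ij})^2\to0$;*

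(D) *$\Theta_n\Rightarrow\Theta$, and the $j$th largest eigenvalue of $B'$ tends to $\lambda_j$ for each $j$.*

*Then $L_n\to_dR_\Gamma M_\mu$ with independent factors. Here $\Gamma$ is a finite measure with $\Gamma\{1\}=\Theta\{1\}$ and*

$$\int\omega_s\,d\Gamma=\int\omega_s\,d\Theta-\sum_{l\ge3}\frac{(1-s)-(1-s)^l}{2l}\sum_j\lambda_j^l,\qquad0<s<1 .\tag{2.7}$$

*If $m_n=0$, then also $L_n-R_n\to_p0$.*

**PROOF.** If $m_n$ is constant, let $m=m_n$ and ignore the limits in $m$ below. Otherwise fix any $m$, and take $n$ so large that $m\le m_n$.

*Step 1. Graph integrals.* We have $|v_i|\le1$, $\sum_i|v_i|\le2$, $\int|v_i|\,d\nu\le2$ and $\int v_i\,d\nu=0$. Also $|k'|\le1$, and for every $x$

$$\int k'(x,\cdot)\,d\nu=0,\qquad\int|k'(x,\cdot)|\,d\nu\le4,\qquad\int k'(x,\cdot)^2d\nu\le4\max_{i>m_n}B_{ii}\to0 .\tag{2.8}$$

A *graph* $\mathsf G$ will be a finite multigraph without loops. Its vertices may carry marks from $\{1,\dots,m\}$, with repetition, and no unmarked vertex is isolated. Its weight is the product of $k'(x_a,x_b)$ over its edges and $v_i(x_a)$ over its marks.

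Let $t(\mathsf G)$ be the integral of the weight against $\nu$ in every variable. Let $S(\mathsf G)$ be the sum of the weight over all assignments of distinct sample indices to the vertices. If $\mathsf G$ has $q$ vertices, then $ES(\mathsf G)=(n)_qn^{-q}t(\mathsf G)$. The integral $t$ is multiplicative over components. Finally, $S(\mathsf G)S(\mathsf G')$ is the sum of $S$ over all gluings of the two graphs along partial matchings of their vertices, the disjoint union included.

We claim:

(2.9) *For connected $\mathsf G$, $t(\mathsf G)$ is bounded. It tends to 0 unless $\mathsf G$ is a single marked vertex, an unmarked cycle, or an unmarked bundle (two vertices joined by parallel edges).*

If an unmarked vertex has degree 1, then $t(\mathsf G)=0$. Otherwise choose a *core*: a marked vertex if there is one, and a shortest cycle if there is not. Two parallel edges count as a cycle. The absolute integral of the core is at most 2 for a marked vertex, and at most $H^l$ for a cycle of length $l$. Any connected graph containing the core also has bounded absolute integral. To see this, keep a spanning forest rooted at the core, bound the other factors outside the core by 1, and use (2.8).

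If all vertices belong to the core, then $\mathsf G$ is one of the three listed graphs. If not, take a vertex at maximal distance from the core. Deleting it leaves a connected graph containing the core. The deleted vertex carries an edge and at least one more factor. Integrating over it first gives a uniform factor $o(1)$, by (2.8) and the Cauchy–Schwarz inequality. This proves (2.9).

*Step 2. Joint limit of the basic statistics.* For a polynomial $\phi$ in $m$ variables without constant term, and for $j\ge1$ and $l\ge2$, put

$$A(\phi)=\sum_a\phi(v(U_a)),\qquad Y_j=\sum_{a<b}k'(U_a,U_b)^j,\qquad Z_l=\sum_{a<b}k'^{(l)}(U_a,U_b).$$

Consider a finite combination $T=A(\phi)+\sum a_jY_j+\sum c_lZ_l$. Write $a(u)=\sum a_ju^j$ and $c(\lambda)=a_1\lambda+\sum_{l\ge2}c_l\lambda^l$.

Expand $ET^q$ according to the pattern of coincidences among the sample indices. Regard $k'^{(l)}$ as a path whose inner vertices are integrated out. By (2.9) all the integrals are bounded, so the factors $(n)_rn^{-r}$ may be replaced by 1. Hence, up to $o(1)$, the $q$th cumulant of $T$ is the sum over connected patterns.

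By (2.9), only three kinds of connected pattern survive:

- all $q$ terms are linear and sit at one vertex;
- all are pair terms on the same two vertices, which has total weight $1/2$;
- for $q\ge3$, all are pair terms and they form a cycle, which has total weight $(q-1)!/2$.

Applying (2.9) once more within these patterns, we find that for $q\ge2$ the $q$th cumulant is

$$\int\phi(v)^qd\nu+\frac12\iint a(k')^qd\nu\,d\nu+\frac{(q-1)!}2\operatorname{tr}c(B')^q-1\{q=2\}\frac{a_1^2}2\operatorname{tr}B'^2+o(1).\tag{2.10}$$

The subtraction avoids counting a double edge both as a bundle and as a cycle. The mean is given by the first two terms with $q=1$.

All these cumulants converge, by (B) and (D), since $\operatorname{tr}B'^l\to\sum\lambda_j^l$ for $l\ge3$. In the limiting variance take $\phi=0$ and $a(u)=c(u)=u(1-u)^N$, and let $N\to\infty$. This shows that

$$\sigma^2:=\Theta\{0\}-\tfrac12\sum\lambda_j^2\ge0 .$$

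Now let $\Pi,\Pi',\xi_0,\xi_1,\dots$ be independent. Here $\Pi$ is Poisson with intensity $\mu$, $\Pi'$ is Poisson on $(0,1]$ with intensity $u^{-2}\Theta(du)$ and compensated sum $Y$, and the $\xi_j$ are $N(0,1)$. The limits of (2.10) are the cumulants obtained from the following substitutions:

$$\begin{aligned}
A(\phi)&\to\sum_{u\in\Pi}\phi(u)-\int\nabla\phi(0)\cdot u\,d\mu,\\
Y_1&\to\sigma\xi_0+Y+\tfrac12\sum_j\lambda_j(\xi_j^2-1),\\
Y_j&\to1\{j=2\}\,\Theta\{0\}+\sum_{u\in\Pi'}u^j\qquad(j\ge2),\\
Z_l&\to\tfrac12\sum_j\lambda_j^l(\xi_j^2-1).
\end{aligned}\tag{2.11}$$

Finite combinations of the right sides have moment generating functions near 0. By the method of moments and the Cramér–Wold device, (2.11) holds jointly in law.

*Step 3. Matchings of the sample.* Let $p'(w)=\sum_{i>m_n}w_i^2$. Applying $\mathcal I$ term by term to $\exp(-z^2p'/2)$ gives

$$V_n(z)=\sum_{\mathsf M}\prod_{\{a,b\}\in\mathsf M}y_{ab},\qquad y_{ab}=-z^2k'(U_a,U_b),$$

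where $\mathsf M$ runs over all sets of disjoint pairs in $\{1,\dots,n\}$.

Expand $\log V_n$ formally in the variables $y_{ab}$. The coefficient of a monomial depends only on the multigraph it describes, and it vanishes if that graph is disconnected. The monomials in a single variable add up to $\log(1+y_{ab})$. For a simple graph, Mayer's formula gives the coefficient as $\sum(-1)^{\#\text{edges}}$, summed over the connected spanning subgraphs of its line graph (see Scott and Sokal (2005)). This equals $(-1)^{l-1}$ for the path $\mathsf P_l$ with $l$ edges. It equals $(-1)^{l-1}(l-1)$ for the cycle $\mathsf C_l$ with $l\ge3$ edges.

The coefficient of $z^{2l}$ in $\log V_n(z)$ is therefore

$$-\frac{Y_l}l-1\{l\ge2\}\frac{S(\mathsf P_l)}2-1\{l\ge3\}\frac{l-1}{2l}S(\mathsf C_l),$$

plus a fixed combination of sums $S(\mathsf G)$ in which $\mathsf G$ is connected but is not a path, cycle or bundle. We evaluate these terms by (2.9).

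- Each of the latter sums tends to 0 in $L^2$, because no graph containing such a $\mathsf G$ is a cycle or a bundle.
- $S(\mathsf C_l)-\operatorname{tr}B'^l\to0$ in $L^2$, because only the disjoint union survives in the second moment.
- $S(\mathsf P_l)-2Z_l\to0$ in $L^2$. Indeed, in each of $ES(\mathsf P_l)^2$, $E[2Z_lS(\mathsf P_l)]$ and $E(2Z_l)^2$, only the two gluings that join both endpoints and nothing else survive. So each equals $2\operatorname{tr}B'^{2l}+o(1)$.

All these coefficients are bounded in probability. On exponentiating, each coefficient of $V_n(z)$ differs by $o_p(1)$ from that of

$$R_n(z)=\prod_{a<b}\big[1-z^2k'(U_a,U_b)\big]\cdot\exp\Big(-\sum_{l\ge2}z^{2l}Z_l-\sum_{l\ge3}\frac{l-1}{2l}z^{2l}\operatorname{tr}B'^l\Big).$$

When $m_n=0$, $R_n(1)$ is the rv in (1.7).

*Step 4. Factorization.* Put $L_n(z)=\sum z^rL_{nr}$ and $M_{nm}(z)=\sum z^r\mathcal I\Lambda^m_r$.

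The function $\Lambda^me^{-p'/2}$ arises from $\Lambda$ by deleting the indices $m<i\le m_n$ from $p_2$, and the indices $i>m$ from each $p_j$ with $j\ge3$. By (2.1), (C) and $\sum b_{ij}^2<\infty$, the deleted sums tend to 0 in $L^2$ as $n\to\infty$ and then $m\to\infty$. By (2.2), (2.4) and (2.5), in the same sense

$$L_{nr}-\mathcal I\big[(\Lambda^me^{-p'/2})_r\big]\to0\quad\text{in }L^2\text{, for each }r.\tag{2.12}$$

Let $\phi$ be a monomial in $w_1,\dots,w_m$. Then $\mathcal I(\phi)\mathcal I(p'^j)-\mathcal I(\phi p'^j)$ is a finite sum of terms $S(\mathsf G)$ in which a marked vertex meets an edge. Gluing preserves this property, so by (2.9) these terms tend to 0 in $L^2$. With (2.12) and Step 3, it follows that every coefficient of

$$L_n(z)-M_{nm}(z)R_n(z)$$

tends to 0 in probability as $n\to\infty$ and then $m\to\infty$.

It remains to sum the coefficients. Call a family of random series $\sum c_rz^r$ *tame* if $\sum\rho^r|c_r|$ is bounded in probability for some $\rho>1$. Products of tame families are tame. For a tame family, the partial sums approximate the value at $z=1$ uniformly in probability.

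The family $L_n(z)$ is tame by Lemma 3. The family $M_{nm}(z)$, indexed by both $n$ and $m$, is tame by Lemma 2 and (2.4). For $|z|^2\le\tau$, the inequality $|(1-x)e^x|\le e^{|x|^2/2}$ gives

$$\log|R_n(z)|\le\tau|Y_1|+\tau^2Y_2+\sum_{l\ge2}\tau^l\big(|Z_l|+\operatorname{tr}B'^l\big).$$

The right side has bounded mean, since $EZ_l^2\le\operatorname{tr}B'^{2l}$ and $\tau\|B'\|\le1-\epsilon/2$. By Cauchy's estimates $R_n(z)$ is tame as well. Hence, for every $\delta>0$,

$$\lim_m\limsup_nP\big(|L_n-M_{nm}(1)R_n(1)|>\delta\big)=0 .\tag{2.13}$$

For $m_n=0$ this is the last assertion of the lemma.

*Step 5. Identification of the limit.* We have $\mathcal I\Lambda^m_r=\Lambda^m_r(\partial)D_n(0)$, where $D_n(t)=\prod_a[1+t\cdot v(U_a)]$. The Taylor coefficients of $\log D_n$ are statistics of the form $A(\phi)$, and their limits in (2.11) are the Taylor coefficients of $\log D$. Likewise, (2.11) gives the limits of the coefficients of $\log R_n(z)$.

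By tameness and (2.6), $(M_{nm}(1),R_n(1))\to_d(M_m,R)$. Here $R$ is independent of $\Pi$ and is given by

$$R=e^{-\sigma\xi_0-\sigma^2/2}\cdot e^{-Y}\prod_{u\in\Pi'}(1-u)e^u\cdot\prod_j(1-\lambda_j)^{-1/2}\exp\Big(-\frac{\lambda_j\xi_j^2}{2(1-\lambda_j)}\Big).$$

To sum the limiting series we used that $\prod(1-z^2u)e^{z^2u}$ is entire, that $\lambda_j\le1-\epsilon$, that $\Theta\{0\}/2=\sigma^2/2+\sum\lambda_j^2/4$, and that

$$\sum_{l\ge2}\frac{l-1}l\lambda^l=\frac\lambda{1-\lambda}+\log(1-\lambda).$$

Now (2.13), Lemma 4 and Theorem 4.2 of Billingsley (1968) give $L_n\to_dRM_\mu$.

Finally consider one factor of the last product, with $\lambda=\lambda_j>0$. By Frullani's formula, the logarithm of its $s$th moment is

$$\tfrac12\big[(1-s)\log(1-\lambda)-\log(1-(1-s)\lambda)\big]=\int_0^\infty\big[e^{-sy}-1+s(1-e^{-y})\big]\frac{e^{-y(1-\lambda)/\lambda}}{2y}\,dy .$$

With $u=1-e^{-y}$, this equals $\int\omega_s\,d\Gamma_\lambda$ for a measure $\Gamma_\lambda$ on $(0,1)$. Since $\omega_2=1$, its mass is $-\frac12\log(1-\lambda^2)$, which is summable over $j$. So $R$ has the law of $R_\Gamma$ with

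$$\Gamma=\sigma^2\delta_0+\Theta|_{(0,1]}+\sum_j\Gamma_{\lambda_j}.$$

Expanding the logarithms gives (2.7). □

Below we use the fact that the moments of orders $0<s<1$ determine the law of a nonnegative integrable rv. For nonnegative rv's with means at most 1, convergence in law is thus equivalent to convergence of these moments.

**PROOF OF THEOREM 1.** (i) The first assertion is Lemma 1(a). Suppose that $h_n+\gamma_n\le H$, with $H\ge1$. Number each row so that $B_{11}\ge B_{22}\ge\cdots$. Then $B_{ii}\le Hi^{-1/2}$. By Lemma 1(c), $B$ has type $(H,\lceil64H^4\rceil,1/(2H))$. Lemma 3 now bounds $EL_n^2$, and contiguity follows. If (1.3) fails, the laws separate along a subsequence.

(ii) Keep this numbering, so that (A) holds. Let $\mu_n$ be the image of $\nu$ under $x\mapsto(f_1(x),\dots,f_n(x),0,\dots)$. Since $\int u_i\,d\mu_n=1$, the $\mu_n$ are bounded on compact subsets of $S\setminus\{0\}$. Pass to a subsequence on which they converge vaguely to some $\mu$. Then $\int u_i\,d\mu\le1$.

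Let $\phi$ be a monomial of degree at least 2 in $u_1,\dots,u_m$. Its integral over $\{\max_{i\le m}u_i\le\delta\}$ is at most $\delta$, both for $\mu_n$ and for $\mu$. The set $\{\max_{i\le m}u_i\ge\delta\}$ is compact. Thus $\int\phi\,d\mu_n\to\int\phi\,d\mu$. Replacing $f$ by $v$ changes the integral by $O(1/n)$. In particular $B_{ij}\to b_{ij}$, so $\mu$ is admissible by Fatou's lemma, and (B) holds.

Condition (C) holds if $m_n\to\infty$ slowly enough. Condition (D) holds along a further subsequence. Apply Lemma 5.

(iii) If the $g_i$ have disjoint supports, then $h_n^2=n-1$ and the limit is 0.

By a diagonal argument, the set of attainable limit laws is weakly closed. By (1.4), the law of $R_\Gamma$ is weakly continuous in $\Gamma$. In view of Lemma 4, it therefore suffices to attain $R_\Gamma M_m$ for fixed $m$ and $\Gamma=\sum_{l=1}^qc_l\delta_{\theta_l}$ with $0<\theta_l\le1$. For large $n$, define the $f_i$ on three disjoint regions of $[0,1]$.

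*Region 1* has $\nu$-measure $\mu\{\max_{i\le m}u_i>n^{-1/4}\}\le mn^{1/4}$. On it, let $(f_1,\dots,f_m)$ have the distribution that $(u_1,\dots,u_m)$ has under this restriction of $\mu$. Share the remainder $1-\sum_{i\le m}f_i$ equally among the indices $i>m$.

*Region 2* consists of disjoint cells. Allot $\lfloor(n-m)/q\rfloor$ of the indices $i>m$ to each $l$. Give each such index a cell $E_i$ of $\nu$-measure $\theta_l^{-1}(2qc_l/n)^{1/2}$. On $E_i$, give the amount $\theta_l^{1/2}$ to $f_i$, and share the remainder equally among all indices exceeding $m$.

*Region 3* is the rest, and has $\nu$-measure $n-O(n^{1/2})$. On it, let each $f_i$ be the constant that makes $\int f_i\,d\nu=1$. These constants are nonnegative, are $O(1/n)$, and automatically sum to 1.

For $i>m$ write $v_i=\theta_l^{1/2}1_{E_i}+e_i$, omitting the first term if $i$ has no cell. Then $e_i=O(1/n)$ on the first two regions, and $e_i=O(n^{-3/2})$ on the third. Hence $\sum_{i>m}\int e_i^2\,d\nu\to0$.

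Take $m_n=d=m$. The kernel $k'$ then differs by $o(1)$ in $L^2(\nu\times\nu)$ from the kernel equal to $\theta_l$ on each $E_i\times E_i$ and to 0 elsewhere. So $\|B'\|\to0$ and $\Theta_n\Rightarrow\Gamma$. The first $m$ rows and columns of $B$ add at most $2m$ to $h_n^2$. Condition (B) holds for the projection of $\mu$ on the first $m$ coordinates, whose infinite permanent is $M_m$. Lemma 5 gives the required limit. □

**PROOF OF THEOREM 2.** The equivalence in (ii) follows from Lemma 1(b) and (c). Under (1.3), every subsequence has a further subsequence to which Lemma 5 applies with $d=m_n=0$ and $\mu=0$. This proves the rest of (ii).

Along such a subsequence, $\Psi_n(s)$ tends to the right side of (2.7), and $EL_n^s$ tends to its exponential. Suppose instead that $h_n\to\infty$ or $\|B\|\to1$ along a subsequence. Then $L_n\to_p0$ by Lemma 1, so $EL_n^s\to0$. Also $\Psi_n(s)\to-\infty$, because for some $c_s>0$

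$$\Psi_n(s)\le-c_s\Big(h_n^2+\sum_{l\ge3}\|B\|^l/l\Big).$$

Every subsequence has a further subsequence of one of these two kinds. This proves the convergence criterion in (i) and the form of the limit.

The arrays constructed above with $m=0$ are infinitesimal, and the diagonal argument can be made to preserve this property. Hence every $R_\Gamma$ occurs. □

**PROOF OF COROLLARY 1.** Condition (1.3) is necessary, and it makes $P_n$ contiguous to $Q_n$. By Le Cam's first lemma, $Q_n$ is contiguous to $P_n$ exactly when no subsequential limit of $L_n$ has an atom at 0. By Lemma 5 with $m_n=0$, this means that no weak limit point of $\Theta_n$ has an atom at 1. That is equivalent to (1.8). □

## 3. Arbitrary functions of order statistics in the non-i.i.d. case

Shorack (1973) found that, under regularity conditions, the limit law of a linear combination of functions of the reduced order statistics depends on the array only through the covariance. For infinitesimal arrays satisfying (1.3), the sequence $K_n$ determines the asymptotic law of every measurable function of the reduced order statistics.

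**THEOREM 3.** *Consider two infinitesimal arrays satisfying (1.3), with laws $P_n,\tilde P_n$ and kernels $k_n,\tilde k_n$. Then*

$$\sup_A|P_n(A)-\tilde P_n(A)|\to0\quad\text{if and only if}\quad\iint(k_n-\tilde k_n)^2\,d\nu\,d\nu\to0 .$$

**PROOF.** We may argue along subsequences. By (2.12) with $m=m_n=0$, each $L_{nr}$ differs by $o(1)$ in $L^2$ from the coefficient of $z^r$ in $V_n(z)$. That coefficient is 0 for odd $r$. For $r=2j$ it is a fixed multiple of the sum of the completely degenerate kernel $k_n^{\otimes j}$ over distinct sample indices. So if $k_n-\tilde k_n\to0$ in $L^2(\nu\times\nu)$, then $L_{nr}-\tilde L_{nr}\to0$ in $L^2$ for each $r$. Lemma 3 gives $E(L_n-\tilde L_n)^2\to0$.

Conversely, suppose that $E|L_n-\tilde L_n|\to0$. Since $L_{n2}=-nY_1/(n-1)$, orthogonality gives

$$E(L_n-\tilde L_n)(Y_1-\tilde Y_1)=-\tfrac12\iint(k_n-\tilde k_n)^2\,d\nu\,d\nu .$$

The factor $L_n-\tilde L_n$ is bounded in $L^2$, so it tends to 0 in $L^{4/3}$. The factor $Y_1-\tilde Y_1$ is bounded in $L^4$, by (2.9). Hölder's inequality completes the proof. □

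**EXAMPLE 1.** Fix $c>0$. Choose $\theta_n,\delta_n\in(0,1]$ with $\theta_n\delta_n=(2c/n)^{1/2}$ and $\theta_n\to\theta\in[0,1]$. Let $E_1,\dots,E_n$ be disjoint sets of $\nu$-measure $\delta_n$ with union $E$, and put

$$v_i=\theta_n^{1/2}(1_{E_i}-n^{-1}1_E).$$

For every choice of $\theta_n$, the matrix $B$ is $(2c/n)^{1/2}$ times the projection orthogonal to the constants. All these arrays therefore have the same $EL_n^2$. Since $\|B\|\to0$, their reduced empirical processes all tend to a Brownian bridge.

Yet $\Psi_n(s)\to c\,\omega_s(\theta)$. By Theorem 2, the limit of $L_n$ is $\exp(c^{1/2}\xi-c/2)$ if $\theta=0$. If $\theta>0$, it is

$$e^{c/\theta}(1-\theta)^N,\qquad N\text{ Poisson with mean }c/\theta^2,$$

with $0^0=1$. Contiguity holds in every case, although $\operatorname{tr}B\to\infty$. It is mutual exactly when $\theta<1$.

**EXAMPLE 2.** The infinitesimal condition cannot be dropped from Theorem 2(i) or Theorem 3. Let $E_1,E_2$ be disjoint sets of $\nu$-measure $3/2$. For $i\le3$, let $\beta_i$ be uniform on $E_1$ with probability $\pi_i$ and uniform on $E_2$ otherwise, where $\sum\pi_i=3/2$. Let the other $\beta_i$ be uniform on the rest of $[0,1]$.

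The likelihood ratios are uniformly bounded, so (1.3) holds by Theorem 1(i). The covariance $K_n$ depends on the $\pi_i$ only through $\sum\pi_i^2$. This sum equals $9/8$ for both

$$\big(1,\tfrac14,\tfrac14\big)\qquad\text{and}\qquad\big(\tfrac12,\ \tfrac12+\tfrac{\sqrt3}4,\ \tfrac12-\tfrac{\sqrt3}4\big).$$

The set $E_1$ contains no observation with probability 0 in the first case, and with probability $1/32$ in the second. Thus the two laws of the order statistics stay apart, and the two limit laws of $L_n$ have different masses at 0. The infinite permanent carries information that the covariance does not.
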